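\documentclass[10pt,journal]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,algorithmic}
\usepackage{cite}

\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\hG}{\widehat{G}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\Proj}{Proj}
\allowdisplaybreaks

\title{A Short Regret Proof for Online Control of Unknown Time Varying
Systems by Change Point Detection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
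We give a short proof of the theorem of Muthirayan, Du, Shen and Khargonekar
on online control of an unknown linear system that changes $\Gamma_T$ times in
$T$ steps. The theorem says that, with high probability, their change point
detection controller has regret
$\tO(\sqrt{T(1+P_T)}+\Gamma_T^{1/5}T^{4/5})$ against every disturbance action
policy of path length $P_T$. The original proof sorts the changes by size,
spacing and time of detection. We replace this case analysis by one estimate,
valid at every time step, which follows from the additivity of the
least-squares normal equations. False alarms and detection delays need not be
bounded, and the only results quoted are Hoeffding's lemma and the
Azuma--Hoeffding inequality. Matched systems with convex costs and general
systems with linear costs are treated together. The argument also covers all
smaller detection thresholds and systems that drift gradually.
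\end{abstract}

\section{Introduction}

Online control measures a learning controller by its {\it regret}, the excess
of its cost over that of a comparison policy on a finite horizon. For
time-invariant linear systems, sub-linear regret is attainable with unknown
dynamics \cite{dean}, with adversarial disturbances and convex costs
\cite{agarwal}, and with both at once \cite{simchowitz}. One can also compete
with policies that change over time \cite{zhao}.

Unknown dynamics that vary with time are harder to control, since old
observations may describe a system that no longer exists. Minasyan et al.\
\cite{minasyan} showed that regret must then grow with the variability of the
system. Muthirayan, Du, Shen and Khargonekar \cite{source} obtained a bound in
terms of the number of changes $\Gamma_T$, when the disturbances are observed.
Their controller fits a least-squares model to each of a sequence of windows
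and raises an alarm when two fits disagree. It acts on a model fitted to all
the data since the last alarm. Their main result \cite[Theorem 2]{source}
bounds its regret by $\tO(\sqrt{T(1+P_T)}+\Gamma_T^{1/5}T^{4/5})$.

The proof in \cite{source}, the only one we know of, is long. It establishes
four least-squares lemmas, using a self-normalized martingale inequality
\cite{abbasi} and a bound for random Toeplitz matrices \cite{oymak}. It then
follows the detector through four scenarios, with cases and sub-cases,
according to whether a change is large and whether it is detected. Accounting
of this kind for false alarms and delays is common for detection-based
learners; see, e.g., \cite{cao}. Learners that restart on a fixed schedule are
much easier to analyze \cite{besbes}, and a controller of that type serves as a
baseline in \cite{source}. But their analysis relies on all the data being
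recent, whereas a detector may retain data of any age. This raises the question
{\it whether the detection-based controller admits an equally simple analysis.}

{\bf Contribution}: We show that it does. The key is to look at the
least-squares residual of the {\it present} system on past data. On the latest
window this residual is small, unless the system has recently moved. Every
older window in use has nearly the same fit as the latest one, or it would have
been discarded. So the residual is small on those windows too, whatever system
generated them. Residuals add over time, and hence the pooled fit is accurate.
This argument, Lemma~\ref{lem:est}, replaces all four scenarios. It needs one
concentration lemma, which we prove from the scalar Azuma--Hoeffding
inequality. No lemma of \cite{source} and no regret theorem is quoted.

The principle that a passed test limits the bias of a pooled estimate goes back
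to Lepski \cite{lepski}, and is used for online tracking of a mean in
\cite{baby,gafni}. The other parts of our proof are known, and we reprove them
for completeness. The martingale structure of the regression noise is observed
in \cite{source}, following \cite{simchowitz}. The reduction to online
optimization with a movement cost comes from \cite{anava,agarwal}. The analysis
of the optimizer is that of \cite{zhang21,zhao}, which build on
\cite{zinkevich,zhang18}.

{\it Notation}: Intervals $[a,b]$ of times consist of integers, and $x_{a:b}$
stands for $(x_a,\dots,x_b)$. The norm $\norm{\cdot}$ is Euclidean or
Frobenius, and $\norm{\cdot}_2$ is the spectral norm. Constants in $\cO(\cdot)$
and $\Theta(\cdot)$ depend only on the dimensions and on the constants in the
assumptions and parameter choices. Both $X\lesssim Y$ and $X=\tO(Y)$ allow in
addition a fixed power of $\log(T/\delta)$, where $\delta$ is the failure
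probability. Signals vanish at times $t\le0$. Boldface stacks the last $h$
values of a signal, as in $\bw_t=(w_{t-1};\dots;w_{t-h})$.

\section{Problem Formulation}

The model is that of \cite{source}. Starting from $x_1=0$, the system evolves as
\begin{align}
x_{t+1}&=A_tx_t+B_tu_t+B_{t,w}w_t,\nonumber\\
y_t&=C_tx_t+e_t,
\end{align}
with $x_t\in\mathbb{R}^n$, $u_t\in\mathbb{R}^m$ and $y_t\in\mathbb{R}^p$. At
time $t$ the controller sees $y_t$, chooses $u_t$, pays $c_t(y_t,u_t)$, and
then learns $c_t$ and $w_t$. The matrices, disturbances, noise and costs are
arbitrary sequences, fixed in advance and unknown to the controller. The triple
$(A_t,B_t,C_t)$ changes at most $\Gamma_T$ times, where $1\le\Gamma_T\le T$ is
known.

Let $G_t^{[k]}=C_tA_{t-1}\cdots A_{t-k+1}B_{t-k}$ for $1\le k<t$, and
$G_t^{[k]}=0$ for $k\ge t$. If $s_t$ is the output under zero input, then
\begin{equation}
y_t=s_t+\sum_{k\ge1}G_t^{[k]}u_{t-k}.
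\label{eq:io}
\end{equation}
For a memory length $h$, we write $G_t=[G_t^{[1]},\dots,G_t^{[h]}]$.

A Disturbance Action Control (DAC) policy is a sequence of gains $K=K_{1:T}$
from the set $\mathcal{M}$ defined below. It applies the input $K_t\bw_t$ at
time $t$. Let $\mathcal{J}(K)$ be its total cost and
$P(K)=\sum_{t=2}^T\norm{K_t-K_{t-1}}$ its path length. For a comparator
$M^\star$ we put $P_T=P(M^\star)$, and the regret is
\begin{equation}
R_T=\sum_{t=1}^Tc_t(y_t,u_t)-\mathcal{J}(M^\star).
\end{equation}

\begin{assumption}[System]
For all $t$ and $k$: (i)
$\norm{G_t^{[k]}}_2\le\kappa_a\kappa_b(1-\gamma)^{k-1}$, where $0<\gamma<1$;
(ii) $\norm{w_t}\le\kappa_w$ and $\norm{s_t}\le\kappa_s$.
\label{ass:sys}
\end{assumption}

\begin{assumption}[Cost Functions]
Each $c_t$ is convex, and
$|c_t(z)-c_t(z')|\le L\max\{\norm{z},\norm{z'},1\}\norm{z-z'}$ for all
output--input pairs $z,z'$.
\label{ass:cost}
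\end{assumption}

\begin{definition}
(i) $\mathcal{M}$ is the set of $M=[M^{[1]},\dots,M^{[h]}]$ with
$\norm{M^{[k]}}\le\kappa_M$ for all $k$. (ii) $\mathcal{G}$ is the set of
$G=[G^{[1]},\dots,G^{[h]}]$ obeying the bound in Assumption~\ref{ass:sys}(i).
(iii) In Setting S-1, $B_{t,w}=B_t$, $C_t=\Id$ and $e_t=0$. In Setting S-2,
$B_{t,w}=\Id$ and $c_t(z)=\alpha_t^\top z$ with $\norm{\alpha_t}\le L$.
\end{definition}

\begin{remark}[System Assumptions]
In S-1 the bound on $s_t$ follows from the other bounds, since
$s_t=\sum_kG_t^{[k]}w_{t-k}$. In S-2, \cite{source} treats it as part of
stability, with $\kappa_s=\kappa_a\kappa_w/\gamma+\kappa_e$, and uses it both
in the proof and in the detection threshold.
\end{remark}

\section{Online Learning Control Algorithm}

We recall the controller OLC-ZK-CPD \cite[Algorithm 2]{source}. It maintains a
gain $M_t\in\mathcal{M}$ and an estimate $\hG_t\in\mathcal{G}$ of $G_t$.

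{\bf Online Control Policy}: The input is
\begin{equation}
u_t=M_t\bw_t+\sigma\xi_t,
\label{eq:input}
\end{equation}
with independent $\xi_t\sim\mathcal{N}(0,\Id)$. The signal $s_t$ is estimated
by $\hat s_t=\hG_t\bw_t$ in S-1 and by $\hat s_t=y_t-\hG_t\bu_t$ in S-2. The
estimated cost of holding a gain $M$ fixed is the convex function
\begin{equation}
f_t(M)=c_t\Big(\hat s_t+\sum_{k=1}^h\hG_t^{[k]}M\bw_{t-k},\;M\bw_t\Big).
\label{eq:f}
\end{equation}
Let $g_t$ be its gradient at $M_t$, or a subgradient selected by a fixed rule.

{\bf Online Optimization}: The gain is a mixture
$M_t=\sum_{i=1}^Hp_{t,i}M_{t,i}$ of $H$ learners, updated as in \cite{zhao}:
\begin{align}
M_{t+1,i}&=\Proj_{\mathcal{M}}(M_{t,i}-\eta_ig_t),\nonumber\\
l_{t,i}&=\langle g_t,M_{t,i}\rangle+\zeta\norm{M_{t,i}-M_{t-1,i}},
\label{eq:opt}\\
p_{t+1,i}&\propto p_{t,i}\,e^{-\varepsilon l_{t,i}}.\nonumber
\end{align}

{\bf Change Point Detection}: The least-squares fit on an interval $I$ is
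\begin{equation}
\hG(I)=\argmin_G\sum_{r\in I}\norm{y_r-\sigma G\bxi_r}^2+\lambda\norm{G}^2.
\label{eq:ls}
\end{equation}
Put $\bar N=N+h-1$ and $t_j=1+j\bar N$ for $j\ge0$. For $j\ge1$, the $j$th
{\it window} is $W_j=[t_{j-1}+h,t_j]$; it has $N$ elements. Let $t_d$ be the
time of the last alarm, initially $t_0$. If $t_d=t_i$ when time $t_j$ is
reached, a new alarm is raised exactly when
\begin{equation}
\norm{\hG(W_j)-\hG(W_\ell)}_2>\frac{2\beta}{\sigma\sqrt N}
\ \text{ for some } i<\ell<j.
\label{eq:test}
\end{equation}

{\bf System Estimation}: For $t\ge t_d+2h$,
\begin{equation}
\hG_t=\Proj_{\mathcal{G}}\hG([t_d+h,\,t-h]),
\label{eq:pool}
\end{equation}
where the projection is in the Frobenius or the spectral norm. For $t<t_d+2h$
the estimate is left unspecified in \cite{source}. We allow any element of
$\mathcal{G}$ computed from what is known before acting at time
$\max\{t_d,t-h\}$, for instance zero or the previous estimate.

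\begin{algorithm}[t]
\caption{OLC-ZK-CPD \cite{source}}
\label{alg}
\begin{algorithmic}
\STATE Set $t_d=1$ and $p_{1,i}\propto1/(i^2+i)$.
\STATE Pick any $M_{0,i}=M_{1,i}\in\mathcal{M}$ for $i\in[1,H]$.
\FOR{$t=1,\dots,T$}
\STATE Read $y_t$.
\STATE If $t=t_j$ and Eq.~\eqref{eq:test} holds, set $t_d=t$.
\STATE Form $\hG_t$ and apply the input in Eq.~\eqref{eq:input}.
\STATE Receive $c_t,w_t$ and update by Eq.~\eqref{eq:opt}.
\ENDFOR
\end{algorithmic}
\end{algorithm}

{\bf Main Result}: We fix the parameters and then state the theorem.

\begin{definition}[Parameters]
Let $h=\lceil\log T/\log\frac1{1-\gamma}\rceil$,
$\sigma=(\Gamma_T/T)^{1/5}$, $N=\lceil\sigma^{-4}\rceil$, $0<\lambda=\cO(1)$
and $0\le\beta\lesssim1$. For the optimizer, let $\zeta=\Theta(h^2)$,
$\eta_i=\Theta(2^{i-1}/\sqrt{\zeta T})$, $\frac12\log_2T\le H=\cO(\log T)$ and
$T^{-1/2}\lesssim\varepsilon\lesssim T^{-1/2}$.
\label{def:par}
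\end{definition}

\begin{theorem}[Zero System Knowledge]
Let Assumptions \ref{ass:sys} and \ref{ass:cost} hold in Setting S-1 or S-2,
and let $T\ge3$ and $0<\delta\le1/T$. Run Algorithm~\ref{alg} with parameters
as in Definition~\ref{def:par}. With probability greater than $1-\delta$,
\begin{equation*}
R_T\le\tO\Big(\sqrt{T(1+P_T)}+\Gamma_T^{1/5}T^{4/5}\Big)
\end{equation*}
holds simultaneously for all DAC policies $M^\star_{1:T}$.
\label{thm}
\end{theorem}

The complete proof is in Appendix~\ref{app:proof}.

\begin{corollary}[Best Switching Policy]
On the same event, $R_T\le\tO(\Gamma_T^{1/5}T^{4/5})$ against the best DAC
policy that switches its gain at most $\Gamma_T$ times.
\end{corollary}

Indeed, such a policy has $P_T\lesssim\Gamma_T$, and
$\sqrt{T\Gamma_T}\le\Gamma_T^{1/5}T^{4/5}$.

\begin{remark}[Relation to the Original Statement]
The value of $\beta$ in \cite[Definition 3]{source} is at most a polynomial in
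$h$ and $\log(1/\delta)$ plus a term $\cO(\lambda/(\sigma\sqrt N))=\cO(1)$.
It is therefore admissible, and Theorem~\ref{thm} gives
\cite[Theorem 2]{source} at every confidence level $1-\widetilde\delta$ with
$\widetilde\delta\ge\delta$. The hypothesis $\Gamma_T=\tO(T^d)$, $d<1$, is not
needed.

The optimizer in \cite{source} is taken from \cite{zhao} and analyzed by
quoting the regret theorem proved there. We have written out the tuning that
this presupposes. The orders of $\zeta$, $\eta_i$ and $H$ are read as exact
orders. The rate $\varepsilon$ of the exponential weights, which \cite{source}
does not display, is restored. Appendix~\ref{app:rate} shows that the statement
would be false with $\varepsilon=1$.
\end{remark}

\begin{remark}[Thresholds and Gradual Variation]
Since $\beta=0$ is allowed, the bound holds however many false alarms occur.
Also, the changes enter the proof only through the inequality
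$V_T\lesssim\Gamma_T$, where
\begin{equation*}
V_T=\sum_{t=1}^{T-1}\norm{G_{t+1}-G_t}.
\end{equation*}
The theorem thus holds for a system that changes at every step, provided the
number $\Gamma_T$ between $1$ and $T$ used in the tuning is an upper bound on
$V_T$.
\end{remark}

\section{Conclusion}

We have reproved the regret bound of \cite{source} for the same controller and
in both settings. The single property of the detector that the error bound
exploits is that the retained windows agree with the latest one. The normal
equations turn this property into a bound on the estimation error at each time,
so the changes never have to be classified.

\onecolumn
\appendices

\section{Proof of Theorem \ref{thm}}
\label{app:proof}

We use two classical facts \cite{hoeffding,azuma}. Hoeffding's lemma says that
$\log\mathbb{E}e^{\theta X}\le\theta\,\mathbb{E}X+\theta^2B^2/2$ for real
$\theta$ and $|X|\le B$. The Azuma--Hoeffding inequality says that a sum of $k$
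martingale differences, each at most $B$ in absolute value, exceeds
$B\sqrt{2k\log(2/\delta')}$ in absolute value with probability at most
$\delta'$. From Definition~\ref{def:par} and Assumption~\ref{ass:sys} we record
\begin{equation}
N\le T,\qquad
1\le\sigma^{-1}\le\sigma^{-2}\le\sqrt N/\sigma\le\sigma N,\qquad
\sum_{k>h}\norm{G_t^{[k]}}_2=\cO(1/T).
\label{eq:scales}
\end{equation}
Let $Z(I)=\sum_{t\in I}\bxi_t\bxi_t^\top$. By Eqs.~\eqref{eq:io} and
\eqref{eq:input}, the noise in the regression \eqref{eq:ls} is
\begin{equation}
\nu_t:=y_t-\sigma G_t\bxi_t
=s_t+\sum_{k=1}^{t-1}G_t^{[k]}M_{t-k}\bw_{t-k}
+\sigma\sum_{k>h}G_t^{[k]}\xi_{t-k}.
\label{eq:nu}
\end{equation}
The first lemma is the only probabilistic step.

\begin{lemma}
There are a number $n_0\lesssim1$ and an event $\mathcal{E}$ of probability
greater than $1-\delta$ on which, for all $t\le T$ and all intervals
$I\subseteq[h+1,T]$:
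\begin{itemize}
\item[(i)] $\norm{\xi_t},\norm{u_t},\norm{y_t},\norm{\nu_t}\lesssim1$;
\item[(ii)] $Z(I)\succeq\frac14|I|\,\Id$ if $|I|\ge n_0$;
\item[(iii)] $\norm{\sum_{r\in I}\nu_r\bxi_r^\top}\lesssim\sqrt N$ if $I$ lies
within one window.
\end{itemize}
\label{lem:conc}
\end{lemma}

\begin{proof}
With probability at least $1-\delta/2$, all $mT$ coordinates of $\xi_{1:T}$ are
at most $\sqrt{2\log(4mT/\delta)}$ in absolute value. Condition on this event.
Then (i) holds, by Eqs.~\eqref{eq:io} and \eqref{eq:input} and
Assumption~\ref{ass:sys}. The coordinates remain independent and symmetric.
Their common variance $v$ is at least $1/2$, because the cutoff exceeds $2$.

We claim that if $t\in W_j$, then $\nu_t$ is a function of $\xi_{1:t-h-1}$.
Every test before time $t$ took place no later than $t_{j-1}\le t-h$, and the
fit in Eq.~\eqref{eq:pool} lags by $h$ steps. Hence $\hG_{1:t-1}$ is determined
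by $y_{1:t-h}$ and $\xi_{1:t-h-1}$, and so by $\xi_{1:t-h-1}$ alone. Next, each
$g_r$ is determined by $M_r$ and $\hG_r$. In S-1 this is because
$\hat s_r=\hG_r\bw_r$. In S-2 it is because $c_r$ is linear, so that $\hat s_r$
drops out of the gradient. By induction, $M_{1:t}$ is determined by
$\hG_{1:t-1}$, and Eq.~\eqref{eq:nu} gives the claim.

Fix an entry of $\nu_t\bxi_t^\top$. It is a coordinate of $\nu_t$ times a
coordinate of $\xi_{t-k}$, for a fixed $k\in[1,h]$. For $t$ in a window, it is
therefore a function of $\xi_{1:t-k}$ with mean zero given $\xi_{1:t-k-1}$. For
$t>h$ the same is true of each entry of $\bxi_t\bxi_t^\top-v\,\Id$, with $k$ the
smaller of the two lags involved. Thus each entry is a martingale difference
sequence in $t$, with terms $\lesssim1$.

Apply Azuma--Hoeffding to each entry and each relevant interval, with
$\delta'=\delta/(4T^2mh(mh+p))$. Outside an event of conditional probability
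at most $\delta/4$, all these sums are $\lesssim\sqrt{|I|}$. This gives (iii).
It also gives $\norm{Z(I)-v|I|\,\Id}\le\frac14\sqrt{n_0|I|}$ for some
$n_0\lesssim1$, which implies (ii).
\end{proof}

The second lemma contains the whole error analysis of the detector.

\begin{lemma}
On $\mathcal{E}$, the total estimation error satisfies
$E_T:=\sum_{t=1}^T\norm{\hG_t-G_t}\lesssim\sigma T+NV_T$.
\label{lem:est}
\end{lemma}

\begin{proof}
Let $\Delta_j$ be the sum of $\norm{G_{r+1}-G_r}$ over the $r\in[1,T-1]$ with
$t_j-\bar N\le r<t_j+\bar N$. Then $\sum_j\Delta_j\le2V_T$. Fix $t\le T$, write
it as $t=t_j+a-1$ with $a\in[1,\bar N]$, and put $\rho=\sigma+\Delta_j$. We
shall show that
\begin{equation}
\norm{\hG_t-G_t}\lesssim N\rho/a.
\label{eq:point}
\end{equation}
The lemma follows by summation, since $\sum_{a\le\bar N}1/a\lesssim1$ and $j$
takes at most $2T/N$ values.

The left side of Eq.~\eqref{eq:point} is $\cO(1)$ and $N\rho\ge1$, so we may
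assume $a\ge2n_0+4h$. Then $N\ge n_0$, and $\hG_t$ is given by
Eq.~\eqref{eq:pool}. Define the residual of the present system $G_t$ on an
interval $I$ by
\begin{equation*}
\Psi(I)=\sum_{r\in I}\big(y_r/\sigma-G_t\bxi_r\big)\bxi_r^\top
=\frac1\sigma\sum_{r\in I}\nu_r\bxi_r^\top
+\sum_{r\in I}(G_r-G_t)\bxi_r\bxi_r^\top .
\end{equation*}
With $\mu=\lambda/\sigma^2$, the normal equations of Eq.~\eqref{eq:ls} read
\begin{equation}
\big(\hG(I)-G_t\big)\big(Z(I)+\mu\,\Id\big)=\Psi(I)-\mu G_t .
\label{eq:normal}
\end{equation}
We have $\mu\lesssim\sigma N$ by Eq.~\eqref{eq:scales}. Parts (ii) and (i) of
Lemma~\ref{lem:conc} bound $Z(I)$ from below and from above, so
Eq.~\eqref{eq:normal} can be used in both directions:
\begin{align}
\norm{\hG(I)-G_t}&\lesssim\big(\norm{\Psi(I)}+\sigma N\big)/|I|
&&\text{if }|I|\ge n_0,\label{eq:fwd}\\
\norm{\Psi(I)}&\lesssim N\big(\norm{\hG(I)-G_t}+\sigma\big)
&&\text{if }|I|=N.\label{eq:back}
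\end{align}

Let $t_d=t_i$ at time $t$. The pooled interval $I_t=[t_i+h,t-h]$ is the
disjoint union of the windows $W_{i+1},\dots,W_j$, of $j-i$ gaps of $h-1$ steps
each, and of the last piece $J=[t_j+h,t-h]\subseteq W_{j+1}$. We check that
$\norm{\Psi}\lesssim N\rho$ on each of these pieces.

On a gap, $\norm{\Psi}\lesssim1/\sigma\le N\rho$ by Lemma~\ref{lem:conc}(i). On
$J$, and on $W_j$ if $i<j$, we have $\norm{G_r-G_t}\le\Delta_j$. There
Lemma~\ref{lem:conc}(i) and (iii) give
$\norm{\Psi}\lesssim\sqrt N/\sigma+N\Delta_j\le N\rho$. For an older window
$W_\ell$, with $i<\ell<j$,
\begin{equation*}
\norm{\hG(W_\ell)-G_t}
\le\norm{\hG(W_\ell)-\hG(W_j)}+\norm{\hG(W_j)-G_t}
\stackrel{(a)}{\lesssim}\frac{2\beta}{\sigma\sqrt N}+\rho
\stackrel{(b)}{\lesssim}\rho .
\end{equation*}
Step $(a)$ uses that no alarm was raised at $t_j$, and Eq.~\eqref{eq:fwd} on
$W_j$. Step $(b)$ uses $\beta\lesssim1$ and $N\ge\sigma^{-4}$. Now
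Eq.~\eqref{eq:back} gives $\norm{\Psi(W_\ell)}\lesssim N\rho$.

Adding the pieces, $\norm{\Psi(I_t)}\lesssim(j-i+1)N\rho$. On the other hand,
\begin{equation*}
|I_t|=(j-i)\bar N+a-2h\ge(j-i+1)\,a/2\ge n_0 .
\end{equation*}
So Eq.~\eqref{eq:fwd} yields $\norm{\hG(I_t)-G_t}\lesssim N\rho/a$. Since
$G_t\in\mathcal{G}$, projecting onto $\mathcal{G}$ at most doubles the distance
to $G_t$ in the norm of the projection, and the two norms differ by a factor of
at most $\sqrt p$. This proves Eq.~\eqref{eq:point}.
\end{proof}

The remaining two lemmas follow standard lines; see \cite{anava,agarwal} for
the first and \cite{zhang21,zhao} for the second.

\begin{lemma}
On $\mathcal{E}$, every DAC policy $K$ satisfies
$\big|\mathcal{J}(K)-\sum_{t=1}^Tf_t(K_t)\big|\le\zeta P(K)+\tO(1+E_T)$.
\label{lem:cost}
\end{lemma}

\begin{proof}
Put $K_r=K_1$ for $r\le0$. We compare the output of $K$, its truncation with
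the gain frozen, and the estimate used in $f_t(K_t)$:
\begin{equation*}
y^K_t=s_t+\sum_{k\ge1}G_t^{[k]}K_{t-k}\bw_{t-k},\qquad
\bar y_t=s_t+\sum_{k=1}^hG_t^{[k]}K_t\bw_{t-k},\qquad
\hat y_t=\hat s_t+\sum_{k=1}^h\hG_t^{[k]}K_t\bw_{t-k}.
\end{equation*}
Since $\sum_t\norm{K_t-K_{t-k}}\le kP(K)$, Assumption~\ref{ass:sys} and
Eq.~\eqref{eq:scales} give
\begin{equation*}
\sum_t\norm{y^K_t-\bar y_t}
\le\kappa_a\kappa_b\kappa_w\sqrt h\,P(K)\sum_{k\ge1}k(1-\gamma)^{k-1}+\cO(h)
=\cO\big(\sqrt h\,P(K)+h\big).
\end{equation*}
The vectors $y_t^K$, $\bar y_t$ and $K_t\bw_t$ have norm $\cO(h)$. By
Assumption~\ref{ass:cost}, replacing $y^K_t$ by $\bar y_t$ therefore changes the
total cost by $\cO(h^{3/2}P(K)+h^2)$. This is at most $\zeta P(K)+\tO(1)$: the
coefficient $\cO(h^{3/2})$ is below $\zeta=\Theta(h^2)$ unless $T=\cO(1)$, and
in that case $P(K)=\cO(1)$. Next,
\begin{equation*}
\hat s_t-s_t=(\hG_t-G_t)\bw_t-\sum_{k>h}G_t^{[k]}w_{t-k}\quad\text{(S-1)},
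\qquad
\hat s_t-s_t=(G_t-\hG_t)\bu_t+\sum_{k>h}G_t^{[k]}u_{t-k}\quad\text{(S-2)}.
\end{equation*}
In both settings, Lemma~\ref{lem:conc}(i) and Eq.~\eqref{eq:scales} give
$\norm{\hat y_t-\bar y_t}\lesssim\norm{\hG_t-G_t}+1/T\lesssim1$. Hence
replacing $\bar y_t$ by $\hat y_t$ changes the total cost by $\tO(1+E_T)$.
\end{proof}

\begin{lemma}
For every DAC policy $M^\star$,
$\ \sum_{t=1}^T\langle g_t,M_t-M_t^\star\rangle+\zeta P(M_{1:T})
\lesssim\sqrt{T(1+P_T)}$.
\label{lem:opt}
\end{lemma}

\begin{proof}
Elements of $\mathcal{M}$ have norm at most $D=\kappa_M\sqrt h$. Also
$\norm{g_t}\lesssim1$, because in S-1 the arguments of $c_t$ in
Eq.~\eqref{eq:f} have norm $\cO(h)$, and in S-2 the cost is linear. Hence
$|l_{t,i}|\le B$ for some $B\lesssim1$.

Since $p_{t+1,i}\ge e^{-2\varepsilon B}p_{t,i}\ge(1-2\varepsilon B)p_{t,i}$, we
have $\sum_i|p_{t+1,i}-p_{t,i}|\le4\varepsilon B$. Therefore
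$\norm{M_t-M_{t-1}}\le\sum_ip_{t,i}\norm{M_{t,i}-M_{t-1,i}}+4\varepsilon BD$.
Put $\bar l_t=\sum_ip_{t,i}l_{t,i}$. For every learner $i$,
\begin{equation*}
\sum_t\langle g_t,M_t\rangle+\zeta P(M_{1:T})
\le\sum_t\bar l_t+\tO(\varepsilon T)
\stackrel{(a)}{\le}\sum_tl_{t,i}+\frac{\log(1/p_{1,i})}{\varepsilon}
+\tO(\varepsilon T)
=\sum_tl_{t,i}+\tO(\sqrt T).
\end{equation*}
Step $(a)$ sums over $t$ the inequality
$\log(p_{t+1,i}/p_{t,i})\ge\varepsilon(\bar l_t-l_{t,i})-\varepsilon^2B^2/2$,
which is Hoeffding's lemma.

Projection onto $\mathcal{M}$ is non-expansive, so
$\norm{M_{t+1,i}-M_{t,i}}\le\eta_i\norm{g_t}$ and
\begin{equation*}
2\eta_i\langle g_t,M_{t,i}-M^\star_t\rangle
\le\norm{M_{t,i}-M_t^\star}^2-\norm{M_{t+1,i}-M_t^\star}^2
+\eta_i^2\norm{g_t}^2 .
\end{equation*}
For $t<T$, replacing $M_t^\star$ by $M^\star_{t+1}$ in the negative term
changes it by at most $4D\norm{M^\star_{t+1}-M^\star_t}$. The sum then
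telescopes, and
\begin{equation*}
\sum_t\big(l_{t,i}-\langle g_t,M_t^\star\rangle\big)
\lesssim\frac{1+P_T}{\eta_i}+\eta_iT
\lesssim\sqrt T\,\Big(\frac{1+P_T}{2^i}+2^i\Big).
\end{equation*}
Take the largest $i\le H$ with $2^{i-1}\le\sqrt{1+P_T}$. As
$1+P_T\lesssim T\le4^H$, it also satisfies $\sqrt{1+P_T}\lesssim2^i$. The lemma
follows.
\end{proof}

We can now finish the proof of the theorem. On $\mathcal{E}$, for every
$M^\star$,
\begin{align*}
R_T&\stackrel{(a)}{\le}\mathcal{J}(M_{1:T})-\mathcal{J}(M^\star)+\tO(\sigma T)\\
&\stackrel{(b)}{\le}\sum_t\langle g_t,M_t-M^\star_t\rangle+\zeta P(M_{1:T})
+\zeta P_T+\tO(\sigma T+E_T)
\ \stackrel{(c)}{\lesssim}\ \sqrt{T(1+P_T)}+\sigma T+NV_T .
\end{align*}
For $(a)$, keep the realized gains and delete the perturbations $\sigma\xi_t$.
By Eq.~\eqref{eq:io} and Lemma~\ref{lem:conc}(i), each input and output moves
by $\tO(\sigma)$, and by Assumption~\ref{ass:cost} so does each cost. Step
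$(b)$ applies Lemma~\ref{lem:cost} to both policies and uses the convexity of
$f_t$. Step $(c)$ uses Lemmas \ref{lem:est} and \ref{lem:opt}, and
$P_T\lesssim\sqrt{TP_T}$.

For $t>h$, the matrix $G_t$ is a fixed function of the system matrices at times
$t-h,\dots,t$. So at most $h+(h+1)\Gamma_T$ terms of $V_T$ are nonzero, and
each is $\cO(1)$. Thus $V_T\lesssim\Gamma_T$. Finally,
$N\Gamma_T\le2\sigma^{-4}\Gamma_T=2\sigma T$ and
$\sigma T=\Gamma_T^{1/5}T^{4/5}$. \hfill$\blacksquare$

\section{The Learning Rate of the Weights}
\label{app:rate}

This appendix is not part of the proof. It shows that the theorem fails with
$\varepsilon=1$ in Eq.~\eqref{eq:opt}, so the weight update printed in
\cite{source} has to be read with a learning rate.

Take $T$ large, $\delta=1/T$, $\Gamma_T=1$, $\kappa_M=1$ and
$\eta_i=2^{i-1}/\sqrt{\zeta T}$. Use any admissible scalar system, with $w_t=1$
and $c_t(y,u)=a_tu/h$. Start learner $1$ at $0$ and all other learners at
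$(1,\dots,1)$. Let $a_t=0$, except on $\lfloor T^{0.9}\rfloor$ consecutive pairs
of steps after time $h$. On the $k$th pair let $(a_t,a_{t+1})=(1,-1-b_k)$, with
$0\le b_k\le1$ chosen below. The gradients are then deterministic, all $h$
entries of $M_{t,i}$ have a common value $\chi_{t,i}$, and
\begin{equation*}
l_{t,i}=a_t\chi_{t,i}+\zeta\sqrt h\,|\chi_{t,i}-\chi_{t-1,i}|.
\end{equation*}

Put $d_i=\min\{\eta_i/h,2\}$, so that $d_2=2d_1$. During a pair, a learner
$i\ge2$ moves $1\to1-d_i\to1$, and learner $1$ moves
$\chi\to\chi-d_1\to\chi+b_kd_1$. The movement penalties $\pi_i$ charged during
the pair do not depend on $b_k$, and $\pi_1\le\pi_2\le\dots\le\pi_H$. The loss
over the pair is $-b_k\chi+(1+b_k)d_1+\pi_1$ for learner $1$, and
$-b_k+(1+b_k)d_i+\pi_i$ for $i\ge2$. Choose
\begin{equation*}
b_k=\frac{d_1+\pi_2-\pi_1}{1-\chi-d_1}.
\end{equation*}
By induction, $0\le b_k\lesssim T^{-1/2}$ and $0\le\chi\lesssim T^{-0.1}$
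throughout. With this choice, learners $1$ and $2$ lose equally over each pair,
and the others lose at least as much. Since $p_{1,1}=3p_{1,2}\ge1/2$, we get
$1/2\le p_{t,1}\le3/4$ at the first step $t$ of every pair.

At that step $l_{t,1}=o(1)$, while $l_{t,i}\ge1$ for $i\ge2$. With
$\varepsilon=1$ the odds of learner $1$ at least double, so
$p_{t+1,1}-p_{t,1}\ge3/28$. Apart from the perturbations, the pair costs the
controller at least $(1-p_{t,1})-(1-p_{t+1,1})-o(1)\ge1/10$. The perturbations
add to the total cost a centered Gaussian of variance at most $4T$. The policy
$M^\star=0$ has zero cost and $P_T=0$. Hence $R_T=\Omega(T^{0.9})$ with
probability tending to one, which is not $\tO(T^{4/5})$.

\end{document}
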